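# A Primal-Dual Algorithm for Nonconvex Distributed Optimization with Private Regularizers and a Number of Node Contacts Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal rates for nonconvex nonsmooth distributed optimization are usually obtained by sharing the nonsmooth term or by placing it on one node. We study the case in which each of $N$ nodes has a smooth loss and a private, possibly nonconvex, regularizer with an exact proximal oracle. We propose a randomized primal-dual algorithm in which a coordinator contacts sampled nodes. For nonnegative losses and regularizers, it finds an $\epsilon$-KKT point with $\tilde{\mathcal O}(\epsilon^{-4})$ contacts in total, whatever $N$ is, and without a constraint qualification. For Lipschitz regularizers and bounded gradient variance, the bound becomes $\tilde{\mathcal O}(\epsilon^{-3})$, which is the optimal rate of variance reduction for smooth problems. We also prove a lower bound for randomized algorithms. Together, the results show that for nonnegative losses and nonnegative convex regularizers, the dimension-free complexity is $\tilde\Theta(\min\{\sqrt N\epsilon^{-3},\epsilon^{-4}\})$ for every $N\ge2$.

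## 1 Introduction

This paper concerns the problem

$$\min_{z\in\mathbb R^n} f(z)+h(z),\qquad f=\frac1N\sum_{i=1}^N f_i,\quad h=\frac1N\sum_{i=1}^N h_i. \tag{1}$$

Only node $i$ has access to $f_i$ and $h_i$. The loss $f_i$ is nonconvex and has an $L$-Lipschitz gradient. The nonsmooth term $h_i$ may be a sparsity penalty or the indicator of a local constraint set. With one copy of the variable per node, (1) becomes

$$\min_{z,x_1,\dots,x_N}\ \frac1N\sum_{i=1}^N \big(f_i(x_i)+h_i(x_i)\big)\qquad s.t.\ \ x_i=z\ \ \forall i. \tag{2}$$

Chen et al. (2021) posed this consensus problem and reached an $\epsilon$-KKT point in $\mathcal O(\epsilon^{-2})$ iterations, the optimal order for smooth problems. They first move all the $h_i$ to one node. That node must then know every regularizer and evaluate the proximal map of their sum. In addition, all $N$ nodes take part in each iteration.

This leaves two questions. How much work does (2) require when the $h_i$ stay private? And must that work grow with $N$? For smooth problems, node sampling with variance reduction answers the second question. Its analysis relies on local gradients changing slowly along the iterates. Subgradients and multipliers of private regularizers need not change slowly, and for nonconvex $h_i$ they can jump even after Moreau regularization.

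We measure work in *contacts*. In one contact, a coordinator sends a request to one node, which uses its gradient and proximal oracles and replies. Let $\Delta$ bound the initial objective gap, in the sense of Section 4.2, and put $K=L\Delta/\epsilon^2$. We prove the following.

- **General regularizers.** If $f_i,h_i\ge0$ and the $h_i$ are closed, then $\mathcal O(K^2\log^2K)$ contacts suffice for every $N$. The $h_i$ need not be convex.
- **Lipschitz regularizers.** If the $h_i$ are $G$-Lipschitz with $G\ge\epsilon$, and the gradients $\nabla f_i$ have variance at most $G^2$, then $\tilde{\mathcal O}(GL\Delta/\epsilon^3+G^2/\epsilon^2)$ contacts suffice. Without the variance condition, $\tilde{\mathcal O}(N+\sqrt NK)$ contacts suffice once $N\ge G^2/\epsilon^2$. Up to logarithms, these are the optimal bounds for problems with no regularizer.
- **A matching lower bound.** For nonnegative $f_i$ and nonnegative convex $h_i$, with $N\ge2$ and $K$ large, the dimension-free complexity is $\tilde\Theta(\min\{\sqrt NK^{3/2},K^2\})$. It stops growing with $N$ at $N\approx K$.

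Each contact in our algorithm involves logarithmically many vectors and oracle calls. The coordinator ends with the solution and a short list of vectors from which any node can compute its own part of the KKT point. Broadcasting this list to all nodes, if desired, is not included in the counts.

## 2 Related Work

Hong et al. (2016, 2017) analyze primal-dual methods for nonconvex consensus problems, and Di Lorenzo & Scutari (2016) allow a common regularizer. Chen et al. (2021) build on the smoothed primal-dual method of Zhang & Luo (2020), whose analysis uses a dual error bound. Alghunaim et al. (2021) show that node-specific regularizers obstruct linear convergence even for strongly convex problems.

For private convex $h_i$, the penalty method of Kong et al. (2019) needs $\mathcal O(\epsilon^{-3})$ iterations involving all nodes. One can also replace each $h_i$ by its Moreau envelope and apply a finite-sum method (Fang et al., 2018; Lan & Yang, 2019). Liu et al. (2019) use such envelopes for sums of nonconvex terms.

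Among bounds independent of $N$, Davis & Drusvyatskiy (2019) obtain $\mathcal O(\epsilon^{-4})$ for Lipschitz weakly convex problems. Their stationarity criterion is stronger than the KKT criterion used here, and we do not improve their rate for that criterion. Cutkosky et al. (2023) obtain $\mathcal O(\delta^{-1}\epsilon^{-3})$ for Goldstein stationarity at radius $\delta$. A recent preprint (arXiv:2612.46078) studies variance reduction through the stability of minibatch proximal steps. We know of no earlier bound independent of $N$ for general private regularizers. Table 1 compares the bounds.

| Method | Convex $h_i$ | Nonconvex $h_i$ | Lipschitz convex $h_i$ | Lipschitz nonconvex $h_i$ |
|---|---|---|---|---|
| Alternating steps on a quadratic penalty | $N\epsilon^{-4}$ | $N\epsilon^{-4}$ | $N\epsilon^{-3}$ | $N\epsilon^{-3}$ |
| Kong et al. (2019) | $N\epsilon^{-3}$ | – | $N\epsilon^{-3}$ | – |
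| Smoothing + Lan & Yang (2019) | $N\epsilon^{-2}+\sqrt N\epsilon^{-3}$ | – | $N\epsilon^{-2}+\sqrt N\epsilon^{-5/2}$ | – |
| Smoothing + Fang et al. (2018) | – | – | $\epsilon^{-4}$ | – |
| Algorithm 1 | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |

Table 1: Total contacts, up to logarithms. The first two settings use Assumption 2. The last two use Assumption 3 and bounded gradient variance. A dash means that no bound is quoted.

Our gradient estimator is not new. It is a tree-structured form of recursive variance reduction (Nguyen et al., 2017; Fang et al., 2018; Zhou et al., 2018; Asi et al., 2021). The new ingredient is a multiplier update that makes this estimator accurate without any continuity of the multipliers.

For smooth problems, lower bounds are due to Carmon et al. (2020), Arjevani et al. (2023) and Peng et al. (2026). Liu et al. (2023) treat affine constraints, and Pan et al. (2026) and Wu et al. (2026) treat nonconvex-concave minimax problems. Our construction borrows the nonconvex chain and the radial truncation from Carmon et al. (2020). It borrows parallel chains with dead zones from Woodworth & Srebro (2016).

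## 3 Algorithm

We write $\operatorname{avg}_i$ for the average over nodes and $\operatorname{var}_i v_i=\operatorname{avg}_i\|v_i-\operatorname{avg}_jv_j\|^2$. The proximal oracle returns a fixed selection

$$\operatorname{prox}_{\lambda h_i}(v)\in\arg\min_x\ h_i(x)+\tfrac1{2\lambda}\|x-v\|^2.$$

A quadratic penalty makes the consensus error $z-x_i$ proportional to the current multiplier $y_i$. We make it proportional to a sum of multipliers taken from several past times.

Let $T=2^J$ with $J\ge1$. For $0\le t\le T$ and $0\le l\le J$, define the *anchor* $[t]_l=2^l\lfloor t/2^l\rfloor$. Let $\nu(t)$ be the largest $l\le J$ with $[t]_l=t$. For $0<t<T$, the *parent* of $t$ is $\pi(t)=t-2^{\nu(t)}=[t]_{\nu(t)+1}$.

Given the coordinator's iterates $z^t$ and a parameter $\lambda>0$, put $\lambda_t=(\nu(t)+1)\lambda$ and define

$$v_i^t=z^t-\lambda\sum_{l>\nu(t)}y_i^{[t]_l},\qquad x_i^t=\operatorname{prox}_{\lambda_th_i}(v_i^t),\qquad y_i^t=\frac{v_i^t-x_i^t}{\lambda_t}. \tag{3}$$

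Let $\partial$ denote the Fréchet subdifferential, which is the usual subdifferential for convex functions. Then

$$y_i^t\in\partial h_i(x_i^t),\qquad z^t-x_i^t=\lambda\sum_{l=0}^Jy_i^{[t]_l}. \tag{4}$$

These variables are defined for every node, whether or not it is contacted. Every anchor of an anchor of $t$ is itself an anchor of $t$. Hence a node can compute $x_i^t$, $y_i^t$ and $y_i^{\pi(t)}$ with at most $J+1$ proximal calls from the *key* $(t,z^{[t]_0},\dots,z^{[t]_J})$. Nodes keep no state between contacts.

Let $p_i^t=\nabla f_i(z^t)+y_i^t$ and $\bar p^t=\operatorname{avg}_ip_i^t$. By convention, $\pi(0)=-1$ and $p_i^{-1}=g^{-1}=0$.

**Algorithm 1** Lazy Primal-Dual Algorithm

1. Select $z^0$, $\lambda>0$, $T=2^J$ and batch sizes $b_0,\dots,b_J$;
2. **for** $t=0,1,\dots,T-1$ **do**
3. $\quad$ Draw $b_{\nu(t)}$ nodes independently and uniformly, or take all nodes once if $b_{\nu(t)}\ge N$;
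4. $\quad$ Send them the key of $t$;
5. $\quad$ Each selected node $i$ evaluates (3) and returns $p_i^t-p_i^{\pi(t)}$;
6. $\quad g^t=g^{\pi(t)}+(\text{average of the replies})$;
7. $\quad z^{t+1}=z^t-\frac\lambda4g^t$;
8. **end for**
9. Output $z^\tau$ and its key, with $\tau$ uniform in $\{0,\dots,T-1\}$.

For $l<J$, exactly $T/2^{l+1}$ times $t\in[1,T)$ have $\nu(t)=l$. The *standard batch sizes* $b_l=2^{l+3}$ therefore use at most $4(J+2)T$ contacts.

### 3.1 The idea of the algorithm and the potential function

By (4), the consensus error is split into $J+1$ pieces. Each piece carries its own quadratic penalty, and piece $l$ is re-optimized once every $2^l$ iterations. The corresponding potential function is

$$\phi^t=f(z^t)+\operatorname{avg}_i\Big[h_i(x_i^t)+\frac\lambda2\sum_{l=0}^J\|y_i^{[t]_l}\|^2\Big].$$

Pieces that are re-optimized together become equal, which lowers the penalty by an amount proportional to their variance. Thus a change of multipliers at any time scale forces a decrease of $\phi$. Put $D_s=\operatorname{avg}_i\|y_i^s-y_i^{\pi(s)}\|^2$ for $0<s<T$.

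**Lemma 1** (The descent bound). *Suppose Assumption 1 below holds and $\lambda L\le1/2$. For $1\le t\le T$,*

$$\phi^t\le\phi^{t-1}-\frac\lambda8\|\bar p^{t-1}\|^2-\frac\lambda{16}\|g^{t-1}\|^2+\frac\lambda8\|g^{t-1}-\bar p^{t-1}\|^2-\frac\lambda{16}\sum_{l<\nu(t)}D_{t-2^l}.$$

The same quantities $D_s$ control the sampling error. Define

$$S=\sum_{t<T}\mathbb E\|\bar p^t\|^2,\quad P=\sum_{t<T}\mathbb E\|g^t\|^2,\quad \mathcal E=\sum_{t<T}\mathbb E\|g^t-\bar p^t\|^2,\quad D=\sum_{0<s<T}\mathbb ED_s.$$

Let $\omega_l=2^{l+3}/b_l$ if $b_l<N$, and $\omega_l=0$ otherwise. The contribution of the losses and of the first iteration is

$$V=\omega_J\big(\operatorname{avg}_i\|y_i^0\|^2+\operatorname{var}_i\nabla f_i(z^0)\big)+\sum_{0<s<T}\omega_{\nu(s)}\,\mathbb E\operatorname{var}_i\big(\nabla f_i(z^s)-\nabla f_i(z^{\pi(s)})\big).$$

**Lemma 2** (The sampling error bound). *If $b_l\ge2^{l+3}$ for all $l$, then $\mathcal E\le(D+V)/4$.*

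So the last term in Lemma 1 pays for the error made in sampling the multipliers. Neither lemma uses convexity of $h_i$ or a dual error bound. All proofs are in the appendices.

## 4 Theoretical Analysis

### 4.1 Stationary solutions of problem (2)

**Definition 1.** *For a point $z$ and pairs $(x_i,y_i)$ with $y_i\in\partial h_i(x_i)$, define the KKT residual by*

$$\mathrm{Res}^2=\|\nabla f(z)+\operatorname{avg}_iy_i\|^2+L^2\operatorname{avg}_i\|x_i-z\|^2.$$

*The point $z$ is $\epsilon$-stationary if some such pairs give $\mathrm{Res}\le\epsilon$.*

For Algorithm 1, $\mathrm{Res}$ refers to $z^\tau$ and $(x_i^\tau,y_i^\tau)$.

**Remark 1.** This is a graph-free form of Definition 1 of Chen et al. (2021). After optimizing over their edge multipliers, their two residuals are

$$\|\operatorname{avg}_i(\nabla f_i(x_i)+y_i)\|\qquad\text{and}\qquad L\Big(\frac1{N\lambda_{\min}^+}\sum_{(i,j)\in E}\|x_i-x_j\|^2\Big)^{1/2}.$$

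Here $E$ is the edge set, and $\lambda^+_{\min}$ and $\lambda_{\max}$ denote the extreme nonzero Laplacian eigenvalues. The first residual is at most $\sqrt2\,\mathrm{Res}$. The second is at most $(\lambda_{\max}/\lambda^+_{\min})^{1/2}\mathrm{Res}$. Conversely, if both are at most $\epsilon$, then $z=\operatorname{avg}_ix_i$ has $\mathrm{Res}\le\sqrt5\epsilon$. The two notions therefore agree up to constants on complete graphs and bounded-degree expanders. Our lower bound applies to their notion on every connected graph.

### 4.2 Assumptions

We always make the following assumption.

**Assumption 1.** *Each $\nabla f_i$ is $L$-Lipschitz. Each $h_i$ is proper and closed, and node $i$ can evaluate $\operatorname{prox}_{\lambda h_i}$ exactly for all $\lambda>0$.*

We combine it with one of the next two.

**Assumption 2** (General regularizers). *All $f_i$ and $h_i$ are nonnegative, and $f(z^0)+h(z^0)\le\Delta$.*

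**Assumption 3** (Lipschitz regularizers). *Each $h_i$ is $G$-Lipschitz on $\mathbb R^n$, and $f(z^0)+h(z^0)-\inf(f+h)\le\Delta$.*

**Remark 2.** Functions bounded below can be shifted to be nonnegative. Assumption 2 is thus a lower bound on each term, which is stronger than the lower bound on the sum used by Chen et al. (2021). It covers indicators of arbitrary closed sets containing $z^0$. Assumption 3 covers $\ell_1$, group, capped $\ell_1$ and trimmed $\ell_1$ penalties.

### 4.3 The main theoretical results

Recall that $K=L\Delta/\epsilon^2$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with standard batch sizes and $\lambda=1/(L\sqrt{(J+1)T})$ satisfies*

$$\mathbb E\,\mathrm{Res}^2\le13L\Delta\sqrt{\frac{J+1}T}.$$

*In particular, for $K\ge2$ and every $N$, it attains $\mathbb E\,\mathrm{Res}^2\le\epsilon^2$ with $\mathcal O(K^2\log^2K)$ contacts and $\mathcal O(K^2\log^3K)$ oracle calls.*

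**Theorem 2.** *Suppose Assumptions 1 and 3 hold and $\epsilon\le G$. Put $X=GL\Delta/\epsilon^3+G^2/\epsilon^2$. Let $J$ be the least positive integer with $2^J/(J+1)\ge32X$, and let $\lambda=\epsilon/(2(J+1)GL)$. Algorithm 1 attains $\mathbb E\,\mathrm{Res}^2\le\epsilon^2$ in each of the following cases.*

*(a) We have $\operatorname{var}_i\nabla f_i(z)\le G^2$ for all $z$, and the batch sizes are standard. The number of contacts is $\mathcal O(X\log^2(2X))$.*

*(b) No variance bound is assumed, $b_l=2^{l+3}\lceil JL^2\lambda^22^l\rceil$ for $l<J$, and $b_J=\max\{N,8T\}$. The number of contacts is $\tilde{\mathcal O}(N+\sqrt NK+X)$. This is $\tilde{\mathcal O}(N+\sqrt NK)$ when $N\ge G^2/\epsilon^2$.*

**Remark 3.** The proof of (a) uses smoothness only through $\operatorname{avg}_i\|\nabla f_i(z)-\nabla f_i(z')\|^2\le L^2\|z-z'\|^2$. For stochastic oracles with this property, variance $G^2$ and no regularizer, Arjevani et al. (2023) prove that $\Omega(X)$ samples are needed when $K$ is large. For $L$-smooth $f_i$ and no regularizer, Peng et al. (2026) prove that $\Omega(N+\sqrt NK)$ gradient calls are needed when $N$ and $K$ are large. In these two regimes, private Lipschitz regularizers cost only logarithmic factors.

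For the lower bound, an algorithm may choose nodes adaptively and at random. During a contact with node $i$, it may make many adaptive queries to $f_i$, $\nabla f_i$ and $\operatorname{prox}_{\lambda h_i}$, at arbitrary points and with arbitrary $\lambda$. It sees all the answers.

**Theorem 3.** *There are absolute constants $c,c'>0$ with the following property. For all $N\ge2$, all $L,\Delta,\epsilon$ with $K\ge c'$, and every integer $H$, there is a dimension $n$ such that the following holds. For every randomized algorithm making at most $H$ oracle calls and at most*

$$c\min\{\sqrt NK^{3/2},K^2\}$$

*contacts, there is an instance satisfying Assumptions 1 and 2 on which its output is $\epsilon$-stationary with probability at most $1/4$. In this instance all $f_i$ coincide, and each $h_i$ is the indicator of a compact convex set.*

**Corollary 1.** *Under Assumptions 1 and 2 with convex $h_i$, for $N\ge2$ and $K\ge c'$, the dimension-free number of oracle calls needed to find an $\epsilon$-stationary point with probability $1/2$ is*

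$$\tilde\Theta\big(\min\{\sqrt NK^{3/2},K^2\}\big).$$

*The same holds for contacts, among algorithms with a dimension-free bound on their oracle calls. For $N\ge K$, both statements also hold without convexity.*

**Remark 4.** The oracle calls of any decentralized method can be listed one after another, so Theorem 3 bounds their total on every graph. Conversely, any node can act as the coordinator of Algorithm 1. A contact then costs at most $J+2$ vector transmissions per hop.

## 5 Conclusion

Splitting the consensus penalty across time scales makes variance reduction work for private nonsmooth terms, including nonconvex ones. Under Assumption 2, the resulting number of contacts is independent of $N$, and it is optimal up to logarithms when $N\ge K$. The method uses a coordinator and exact proximal maps. We have not analyzed compression or run experiments. Our bounds do not determine the complexity for nonconvex regularizers with $N<K$, or for Lipschitz regularizers with $N<G^2/\epsilon^2$.

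## Appendix A: Proofs of the Upper Bounds

Every random variable in Algorithm 1 takes finitely many values, so its expectations are finite.

### A.1 Proof of Lemma 1

Fix $t$ and $i$, and write $\nu=\nu(t)$ and $d=z^t-z^{t-1}$. For $l>\nu$ we have $[t]_l=[t-1]_l$. For $l\le\nu$ we have $[t]_l=t$ and $[t-1]_l=t-2^l$.

Put $u_l=y_i^{t-2^l}$ for $0\le l\le\nu$. Let $u_0'=u_0+d/\lambda$ and $u_l'=u_l$ for $l\ge1$, and let $\bar u$ be the mean of $u_0',\dots,u_\nu'$. By (4) at time $t-1$,

$$v_i^t-x_i^{t-1}=d+\lambda\sum_{l\le\nu}u_l=\lambda_t\bar u.$$

Comparing the minimizer $x_i^t$ in (3) with the point $x_i^{t-1}$ gives

$$h_i(x_i^t)+\frac{\lambda_t}2\|y_i^t\|^2\le h_i(x_i^{t-1})+\frac{\lambda_t}2\|\bar u\|^2.$$

With $Z=\sum_{l\le\nu}\|u_l'-\bar u\|^2$, we have

$$\frac{\lambda_t}2\|\bar u\|^2=\frac\lambda2\sum_{l\le\nu}\|u_l'\|^2-\frac\lambda2Z=\frac\lambda2\sum_{l\le\nu}\|u_l\|^2+\langle y_i^{t-1},d\rangle+\frac{\|d\|^2}{2\lambda}-\frac\lambda2Z.$$

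Moreover, $\sum_{l<\nu}\|u_l'-u_{l+1}'\|^2\le4Z$, and hence

$$\sum_{l<\nu}\|u_l-u_{l+1}\|^2\le8Z+2\|d\|^2/\lambda^2.$$

For $l<\nu$, the parent of $t-2^l$ is $t-2^{l+1}$, so $\operatorname{avg}_i\|u_l-u_{l+1}\|^2=D_{t-2^l}$. Average these relations over $i$ and add the smoothness inequality for $f$. This yields

$$\phi^t\le\phi^{t-1}+\langle\bar p^{t-1},d\rangle+\Big(\frac5{8\lambda}+\frac L2\Big)\|d\|^2-\frac\lambda{16}\sum_{l<\nu}D_{t-2^l}.$$

The coefficient of $\|d\|^2$ is at most $1/\lambda$. Substituting $d=-\lambda g^{t-1}/4$ and using $2\langle p,g\rangle=\|p\|^2+\|g\|^2-\|g-p\|^2$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $\eta^s$ be the average of the replies at time $s$, minus $\bar p^s-\bar p^{\pi(s)}$. Then

$$g^t-\bar p^t=\eta^t+\eta^{\pi(t)}+\eta^{\pi(\pi(t))}+\dots+\eta^0.$$

For every $i$, the vectors $p_i^s$ and $p_i^{\pi(s)}$ are determined by the samples drawn before time $s$. The $\eta^s$ are therefore martingale differences. The term $\eta^s$ occurs in the sum above exactly when $s\le t<s+2^{\nu(s)}$. Hence

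$$\mathcal E=\sum_{s<T}2^{\nu(s)}\mathbb E\|\eta^s\|^2=\frac18\sum_{s<T}\omega_{\nu(s)}\,\mathbb E\operatorname{var}_i(p_i^s-p_i^{\pi(s)}).$$

Apply $\operatorname{var}_i(a_i+a_i')\le2\operatorname{var}_ia_i+2\operatorname{avg}_i\|a_i'\|^2$, with $a_i$ the gradient part and $a_i'$ the multiplier part. Since $\omega_l\le1$, the claim follows. ∎

### A.3 Combining the two bounds

**Lemma 3.** *Assume the hypotheses of Lemmas 1 and 2. Suppose that $\phi^0-\phi^T\le\lambda\Lambda$ always holds and that $V\le P+W$, for constants $\Lambda$ and $W$. Then*

$$S\le8\Lambda+W/4,\qquad \mathcal E\le8\Lambda+W/2,\qquad \mathbb E\phi^t\le\phi^0+\lambda\mathcal E/8\quad(0\le t\le T).$$

*Proof.* The map $(t,l)\mapsto t-2^l$ is a bijection from $\{(t,l):1\le t\le T,\ l<\nu(t)\}$ onto $\{1,\dots,T-1\}$. Its inverse is $s\mapsto(s+2^{\nu(s)},\nu(s))$. Summing Lemma 1 and applying Lemma 2 therefore gives

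$$2S+P+D\le16\Lambda+2\mathcal E\le16\Lambda+(D+P+W)/2.$$

Thus $S\le8\Lambda+W/4$ and $P+D\le32\Lambda+W$. Lemma 2 now gives the bound on $\mathcal E$. The last claim follows by summing Lemma 1 up to time $t$. ∎

For a fixed $l<J$, the intervals $[\pi(s),s)$ with $0<s<T$ and $\nu(s)=l$ are disjoint and have length $2^l$. Consequently,

$$\sum_{s:\nu(s)=l}\|z^s-z^{\pi(s)}\|^2\le\frac{2^l\lambda^2}{16}\sum_{t<T}\|g^t\|^2,\qquad \sum_{s:\nu(s)=l}\|z^s-z^{\pi(s)}\|\le\frac\lambda4\sum_{t<T}\|g^t\|. \tag{5}$$

Also, $v_i^0=z^0$. Comparing $x_i^0$ with $z^0$ in (3) shows that

$$\phi^0\le f(z^0)+h(z^0). \tag{6}$$

### A.4 Proof of Theorem 1

Here $\lambda L\le1/2$, $\phi^0\le\Delta$ and $\phi^T\ge0$, so we may take $\Lambda=\Delta/\lambda$.

Nonnegativity gives $\operatorname{avg}_i\|y_i^0\|^2\le2\phi^0/((J+1)\lambda)\le\Delta/\lambda$. A nonnegative $L$-smooth function satisfies $\|\nabla f_i\|^2\le2Lf_i$, so $\operatorname{var}_i\nabla f_i(z^0)\le2L\Delta\le\Delta/\lambda$. By (5), the remaining part of $V$ is at most $L^2\lambda^2TP/16\le P$.

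Lemma 3 thus applies with $W=2\Delta/\lambda$. It gives $S\le\frac{17}2\Delta/\lambda$ and $\mathbb E\phi^t\le\frac{17}8\Delta$. By (4) and the Cauchy–Schwarz inequality,

$$\operatorname{avg}_i\|z^t-x_i^t\|^2\le2(J+1)\lambda\phi^t.$$

Therefore

$$\mathbb E\,\mathrm{Res}^2\le\frac{17\Delta}{2\lambda T}+\frac{17}4(J+1)L^2\lambda\Delta\le13L\Delta\sqrt{\frac{J+1}T}.$$

Take the least $J$ with $T/(J+1)\ge169K^2$. Then $T=\mathcal O(K^2\log K)$. There are at most $4(J+2)T$ contacts, each using at most $J+3$ oracle calls. ∎

### A.5 Proof of Theorem 2

We have $\lambda L\le1/4$. Since $h_i$ is $G$-Lipschitz, (4) gives $\|y_i^t\|\le G$ and $L\|z^t-x_i^t\|\le\epsilon/2$. It also gives

$$h_i(x_i^t)\ge h_i(z^t)-G\lambda\sum_l\|y_i^{[t]_l}\|.$$

As $\frac12a^2-Ga\ge-\frac12G^2$, we obtain $\phi^T\ge\inf(f+h)-(J+1)\lambda G^2/2$. By (6), we may take $\Lambda=\Delta/\lambda+(J+1)G^2/2$.

We claim that $V\le P+W$ with $W=2G^2+T\epsilon^2/64$ in both cases.

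In case (a), $\operatorname{var}_i(\nabla f_i(z)-\nabla f_i(z'))$ is at most both $4G^2$ and $L^2\|z-z'\|^2$. It is hence at most $2GL\|z-z'\|$. By (5) and $GLJ\lambda\le\epsilon/2$,

$$V\le2G^2+\frac\epsilon4\sum_{t<T}\mathbb E\|g^t\|\le2G^2+P+\frac{T\epsilon^2}{64}.$$

In case (b), $\omega_J=0$ and $\omega_l\le1/(JL^2\lambda^22^l)$ for $l<J$. The first inequality in (5) gives $V\le P/16$.

Lemma 3 now yields

$$\mathbb E\,\mathrm{Res}^2\le\frac ST+\frac{\epsilon^2}4\le\frac{J+1}T\Big(\frac{16GL\Delta}\epsilon+5G^2\Big)+\frac{\epsilon^2}{256}+\frac{\epsilon^2}4\le\epsilon^2.$$

Minimality of $J$ gives $T\le64(J+1)X$ and $J=\mathcal O(\log(2X))$. This proves the count in (a). In (b), the number of contacts is at most

$$N+4JT+T\sum_{l<J}\min\{N2^{-l},\,8JL^2\lambda^22^l\}\le N+4JT+4TL\lambda\sqrt{8JN}.$$

Finally, $TL\lambda\le32(K+G/\epsilon)$ and $\sqrt NG/\epsilon\le N+X$. If $N\ge G^2/\epsilon^2$, then $X\le\sqrt NK+N$. ∎

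## Appendix B: Proof of Theorem 3

### B.1 The construction

We take $z^0=0$ and first work in normalized units. Given an integer $k\ge1$, set

$$B=\min\{\lfloor N/2\rfloor,k\},\quad m=\lceil4\sqrt{k/B}\rceil,\quad r=Bm,\quad d=k(r+1),\quad \beta=\frac1{10\sqrt d},\quad R=200\sqrt k.$$

Then $m\sqrt B\le5\sqrt k$ and $r\ge4\sqrt{kB}$.

Write $q\in\mathbb R^d$ as $k$ *stages* $(a_t,w_t)$. Here $a_t\in\mathbb R$, and $w_t=(w_{t,c,j})_{c\le B,\,j\le m}\in\mathbb R^r$ consists of $B$ chains of length $m$. Let $u=\mathbf 1/\sqrt r$. Let $\mathcal T$ be coordinatewise soft thresholding at level $\beta$, and put

$$\Gamma(w)=2\langle u,w\rangle-\sqrt{1+\|\mathcal Tw\|^2}.$$

The gradient $\nabla\Gamma=2u-\mathcal Tw/\sqrt{1+\|\mathcal Tw\|^2}$ is $1$-Lipschitz. It has norm at most $3$ and satisfies $\langle\nabla\Gamma,u\rangle\ge1$.

Let $\psi$ vanish on $(-\infty,1/2]$ and have derivative $\psi'(s)=\min\{1,(2s-1)_+\}$. With $\Gamma_0=2$ and $\Gamma_t=\Gamma(w_t)$, define

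$$F(q)=\sum_{t=1}^k\big[\psi(-a_t)-\psi(\Gamma_{t-1}+a_t)+4\psi(\Gamma_t-2)\big].$$

We have $|\partial_{a_t}F|\le2$ and $\|\nabla_{w_t}F\|\le12$, so $\|\nabla F\|\le13\sqrt k$. Terms of the same kind act on disjoint variables, so $\nabla F$ is Lipschitz with an absolute constant.

**The loss.** Let $n=dn_0$ and split $\mathbb R^n$ into $d$ blocks of size $n_0$. Column $j$ of the matrix $U\in\mathbb R^{n\times d}$ is supported on block $j$, where it has independent uniform entries $\pm1/\sqrt{n_0}$. The columns are independent and orthonormal.

Let $\chi(0)=0$, and let $\chi'$ equal $1$ on $[0,2R]$, decrease linearly to $0$ on $[2R,4R]$, and vanish afterwards. The map $\sigma(x)=\chi(\|x\|)x/\|x\|$ is the identity for $\|x\|\le2R$ and has norm at most $3R$. Its Jacobian has norm at most $1$ and is $\mathcal O(1/R)$-Lipschitz. Every node has the loss

$$f(x)=F(U^\top\sigma(x))-F(0)+39R\sqrt k+\tfrac12(\|x\|-R)_+^2.$$

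Then $f\ge0$ and $f(0)=7800k$. The gradient of $f$ is $L_0$-Lipschitz for an absolute constant $L_0\ge1$.

**The constraints.** Define the *links*

$$\ell_{t,c,j}(q)=w_{t,c,j}-w_{t,c,j-1},\qquad\text{where } w_{t,c,0}:=a_t/\sqrt r.$$

Form $2B$ disjoint groups of $\lfloor N/(2B)\rfloor\ge N/(4B)$ nodes, indexed by a chain $c$ and a parity. A group owns the links $\ell_{t,c,j}$ for all $t$ and all $j$ of its parity. Leftover nodes own no links. With $R'=2R+\sqrt N$, let $h_i$ be the indicator of

$$C_i=\{x:\ \|x\|\le R',\ \ |\ell(U^\top x)|\le\beta\text{ for every link }\ell\text{ owned by }i\}.$$

### B.2 Stationary points reach the last stage

**Lemma 4.** *Suppose $y_i\in\partial h_i(x_i)$, $\operatorname{avg}_i\|x_i-z\|^2\le1$ and $\|\nabla f(z)+\operatorname{avg}_iy_i\|\le1/4$. Then $\|z\|<2R$, and $q=U^\top z$ satisfies $\Gamma_k\ge2$.*

*Proof.* **Step 1: the links are small.** The links of one node have orthogonal coefficient vectors of squared norm at most $2$. Summing over the nodes gives

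$$\sum_\ell(|\ell(q)|-\beta)_+^2\le\frac{4B}N\sum_i2\|x_i-z\|^2\le8B.$$

The vector of all link values therefore has norm at most $\sqrt{8B}+\beta\sqrt d\le3\sqrt B$. The entries of $e_t=w_t-a_tu$ are partial sums of links along chains of length $m$. Hence $e=(e_t)_t$ satisfies

$$\|e\|\le3m\sqrt B\le15\sqrt k.$$

Let $\mathcal S\subset\mathbb R^n$ be the subspace on which all links vanish. Replacing each $w_t$ by $a_tu$ gives a point $\hat z\in\mathcal S$ with $\|z-\hat z\|\le15\sqrt k$.

**Step 2: $\|z\|<2R$.** The origin is interior to all the sets defining $C_i$, so their normal cones add. Thus $y_i\in\mathcal S^\perp+\kappa_ix_i$, where $\kappa_i\ge0$, and $\kappa_i=0$ unless $\|x_i\|=R'$. Since $\|x_i-\hat z\|\le\sqrt N+15\sqrt k\le R'$, it follows that $\langle y_i,\hat z\rangle\ge0$.

The last term of $f$ has gradient $\theta z$, where $\theta=(1-R/\|z\|)_+$. If $\|z\|\ge2R$, then $\theta\ge1/2$. Testing the residual against $\hat z/\|\hat z\|$ then gives

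$$\tfrac14\ge-13\sqrt k+\tfrac12(2R-30\sqrt k),$$

which is false. So $\|z\|<2R$, and all $\kappa_i$ vanish. We conclude that

$$\nabla f(z)=U\nabla F(q)+\theta z,\qquad |\langle\nabla f(z),v\rangle|\le\|v\|/4\quad\forall v\in\mathcal S. \tag{7}$$

**Step 3: the term $\theta z$ has little effect.** Apply (7) to the direction that increases $a_t$ by $1$ and $w_t$ by $u$. This gives

$$|A_t+\theta s_t|\le\sqrt2/4, \tag{8}$$

where $s_t=a_t+\langle u,w_t\rangle=2a_t+\langle u,e_t\rangle$ and

$$A_t=-\psi'(-a_t)-\psi'(\Gamma_{t-1}+a_t)+\langle\nabla\Gamma(w_t),u\rangle\big[4\psi'(\Gamma_t-2)-\psi'(\Gamma_t+a_{t+1})\big].$$

For $t=k$, the term containing $a_{k+1}$ is omitted.

- If $a_t>4+3\|e_t\|$, then $\Gamma_t\ge a_t-3\|e_t\|-1>3$. Hence $A_t\ge1$ and $s_t>0$, contradicting (8).
- If $a_t<-4-3\|e_t\|$, then $\Gamma_t<0$. Hence $A_t\le-1$ and $s_t<0$, again contradicting (8).

Thus $\|a\|\le4\sqrt k+3\|e\|\le49\sqrt k$, and $\|q\|\le\sqrt2\|a\|+\|e\|\le R/2$.

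If $\theta>0$, then $z_\perp=z-Uq$ lies in $\mathcal S$ and has norm at least $R/2\ge\|q\|$. Applying (7) to $z_\perp$ gives $\theta\|z_\perp\|\le1/4$. So in all cases $\theta|s_t|\le\sqrt2\,\theta\|q\|\le\sqrt2/4$. By (8), $|A_t|<1$ for every $t$.

**Step 4: induction.** Suppose $\Gamma_{t-1}\ge2$ and $\Gamma_t<2$. The bracket in $A_t$ is then nonpositive. If $a_t\ge-1$, then $\psi'(\Gamma_{t-1}+a_t)=1$, and otherwise $\psi'(-a_t)=1$. Either way $A_t\le-1$, a contradiction. Since $\Gamma_0=2$, we get $\Gamma_k\ge2$. ∎

### B.3 The last stage stays hidden

**Lemma 5.** *Let $n_0$ be large enough in terms of $N$, $k$ and $H$. Suppose an algorithm makes at most $k\lfloor r/4\rfloor$ contacts and $H$ oracle calls. With probability at least $3/4$ over $U$ and its own randomness, its output $z$ has $\Gamma_k<2$ at $q=U^\top\sigma(z)$.*

*Proof.* Fix the algorithm's random seed. Extend the algorithm arbitrarily, within the same budgets, to all sequences of answers. Divide the contacts into $k$ consecutive phases of $\lfloor r/4\rfloor$ contacts each. We *expose* coordinates of $q$, together with their columns of $U$, by two rules.

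- At the start of phase $t$, expose $a_t$ and all coordinates of earlier stages.
- At the start of a contact in phase $t$ with a node of chain $c$, let $j$ be the first index with $w_{t,c,j}$ unexposed, if there is one. Expose this coordinate if the node owns $\ell_{t,c,j}$.

During phase $t$, at most $r/4$ coordinates of $w_t$ are exposed. Because ownership alternates along a chain, each link of the contacted node involves either two exposed or two unexposed coordinates.

Run the algorithm against a surrogate oracle, obtained by replacing the currently unexposed columns of $U$ by zero. Attach a *test point* to each event of this run. It is $\sigma(x)$ for a value or gradient query at $x$, the returned point for a proximal query, and $\sigma(z)$ for the output.

Every test point has norm at most $R''=3R+\sqrt N$ and is determined by the columns exposed so far. Conditionally on those columns, the others keep their original distribution. Call a test point *good* if its inner product with each currently unexposed column is below $\beta/2$ in absolute value. By Hoeffding's inequality, all test points are good except with probability at most

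$$2d(H+1)\exp\big(-n_0\beta^2/(8R''^2)\big).$$

This is at most $1/4$ for large $n_0$. We show that on the good event all surrogate answers are the true answers.

For a proximal query, the surrogate set is $C_i$ with its unexposed links removed, so it contains $C_i$. The returned point is good and hence satisfies the removed constraints. It is therefore the projection onto $C_i$.

For a value or gradient query in phase $t$, consider any $q$ whose unexposed coordinates are below $\beta$ in absolute value. For $s\ge t$, the vector $\mathcal Tw_s$ has at most $r/4$ nonzero entries. Therefore

$$\langle u,w_s\rangle\le\tfrac12\|\mathcal Tw_s\|+\beta\sqrt r,\qquad\text{so}\qquad \Gamma_s\le2\beta\sqrt r\le1/5. \tag{9}$$

Also $|a_{s+1}|<1/10$ for $t\le s<k$. Thus every term of $F$ that involves an unexposed coordinate vanishes at $q$. The true and surrogate losses consequently agree in a neighborhood of the query.

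So the true and surrogate runs coincide on the good event. Applying (9) with $s=k$ to the output finishes the proof. ∎

### B.4 Scaling

Let $\rho=4L_0\epsilon/L$. Replace $f$ by $(L\rho^2/L_0)f(\cdot/\rho)$ and $C_i$ by $\rho C_i$. The new loss is nonnegative and $L$-smooth. Its value at $0$ is $c'k\epsilon^2/L$, where $c'=124800L_0$. Taking $k=\lfloor K/c'\rfloor\ge1$ gives Assumption 2.

If $z$ is $\epsilon$-stationary for the scaled instance, then $z/\rho$ meets the hypotheses of Lemma 4. By Lemma 5, an algorithm with at most $k\lfloor r/4\rfloor$ contacts succeeds with probability at most $1/4$ on average over $U$. The same then holds for some fixed $U$. Finally,

$$k\lfloor r/4\rfloor\ge\tfrac12k\sqrt{kB}\ge c\min\{\sqrt NK^{3/2},K^2\}$$

for an absolute constant $c>0$. ∎

## Appendix C: Proof of Corollary 1

The lower bound is Theorem 3. By Markov's inequality and a constant rescaling of $\epsilon$, it suffices for the upper bound to achieve $\mathbb E\,\mathrm{Res}^2\le\epsilon^2$. Theorem 1 does this for $N\ge K$.

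For $N<K$ and convex $h_i$, we use the standard combination of smoothing and inexact proximal points (cf. Lan & Yang, 2019). We need the following result of Allen-Zhu (2018, Theorem 2.1). Let $Q$ be an average of $N$ convex $L'$-smooth functions plus a known $L$-strongly convex quadratic. From any point $z$, and for $\alpha\le1/2$, Katyusha returns $z^+$ with

$$\mathbb EQ(z^+)-\min Q\le\alpha\,(Q(z)-\min Q)$$

using $\mathcal O((N+\sqrt{NL'/L})\log(1/\alpha))$ component gradients.

Put $\mu=1/(4LK)$ and $L'=3L+1/\mu$, and define

$$M(z)=\operatorname{avg}_i\Big[f_i(z)+\min_x\Big(h_i(x)+\frac{\|x-z\|^2}{2\mu}\Big)\Big].$$

Then $M\ge0$ and $M(z^0)\le\Delta$. With $x_i=\operatorname{prox}_{\mu h_i}(z)$ and $y_i=(z-x_i)/\mu$, we have

$$\mathrm{Res}^2\le\|\nabla M(z)\|^2+2\mu L^2M(z). \tag{10}$$

At the current point $z$, the function $Q=M+L\|\cdot-z\|^2$ is $L'$-smooth. It has the required form once half of the quadratic is added to each component. One component gradient costs one contact. Apply Katyusha with $\alpha=L/L'$, and write $\delta=Q(z)-\min Q$. Then

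$$M(z)-\mathbb EM(z^+)\ge\delta/2+L\,\mathbb E\|z^+-z\|^2.$$

Since $\|\nabla Q\|^2\le2L'(Q-\min Q)$, it follows that

$$\mathbb E\|\nabla M(z^+)\|^2\le4L\delta+8L^2\mathbb E\|z^+-z\|^2\le8L\big(M(z)-\mathbb EM(z^+)\big).$$

Repeat this step $\lceil16K\rceil$ times and output one of the resulting points uniformly at random. The output satisfies $\mathbb E\|\nabla M\|^2\le\epsilon^2/2$ and $\mathbb EM\le\Delta$, so (10) gives $\mathbb E\,\mathrm{Res}^2\le\epsilon^2$. The total cost is $\mathcal O(K(N+\sqrt{NK})\log K)$, which is $\mathcal O(\sqrt NK^{3/2}\log K)$ for $N<K$. ∎
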